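# Unitary Gaussian Dimension is Hard to Test Tolerantly Unless NP ⊆ BQP

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian dimension of an $n$-mode fermionic unitary counts the Majorana operators on which it acts as a non-interacting evolution. Iyer showed that one can decide in polynomial time whether a unitary has Gaussian dimension at least $k$ or is $\varepsilon$-far in Frobenius distance from every such unitary. One would like the test to accept noisy inputs too, and for $k=2n$ this is now known to be possible.

We show that for general $k$ it is impossible in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BQP}$. For every constant $0<\delta<1/2$, it is NP-hard under randomized reductions to tell whether a given circuit is $\delta$-close to Gaussian dimension $n^{1-\delta}$ or $(1-\delta)$-far from Gaussian dimension $n^{\delta}$. Iyer's test does tolerate an error of $\varepsilon/(2\sqrt k)$. We show that this power of $k$ is optimal for polynomial-time testers, assuming that planted cliques of size $m^{1/3}$ in $m$-vertex graphs cannot be detected in quantum time $m^{O(\sqrt{\log\log m})}$.

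We also give a relaxation that avoids both barriers. For an absolute constant $C$, a $\mathrm{poly}(n,1/\varepsilon)$-time algorithm distinguishes unitaries that are $\varepsilon$-close to Gaussian dimension $2n-t$ from those that are $C\varepsilon$-far from Gaussian dimension $2n-O(t\log^3(t+2))$.

## 1 Introduction

Efficient algorithms for learning a quantum process rely on a promise that the process has some structure. Property testing asks whether that promise can be checked. Since no device meets such a promise exactly, a useful test should be *tolerant* [PRR06]: it should accept processes that are close to having the structure and reject those that are far from it.

Fermionic Gaussian unitaries are a basic structured class. They describe non-interacting fermions and can be learned efficiently [ODMZ22, CZ26]. Learning remains efficient when a few non-Gaussian gates are added, both for states [MH25] and for unitaries [Iye25, AMG25]. To explain this, Iyer [Iye25] introduced the *unitary Gaussian dimension*, the number of orthogonal rotated Majorana operators that a unitary conjugates into rotated Majorana operators. Unitaries of Gaussian dimension $2n-t$ can be learned in time $\mathrm{poly}(n,2^t,1/\varepsilon)$. Moreover, the promise can be tested in time $\mathrm{poly}(n,1/\varepsilon)$ for every $t$.

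The same work asked for tolerant testers of Gaussianity. At the maximal dimension $k=2n$, these follow from the recent Gaussianity tests that use $O(1/\varepsilon^2)$ copies [IOP+26, YPH+26, WL26, BCWW26]; see [IOP+26, Remark 4.10] for unitaries. A test with so few copies automatically tolerates an error proportional to $\varepsilon$.

For general $k$, the efficient tests that we know of [Iye25, MH25, BMEL25] examine the spectrum of a correlation matrix, and the error they tolerate shrinks polynomially with $k$. We are not aware of earlier evidence that any such loss is needed. We show that, under standard complexity assumptions, it is.

### 1.1 Main Results

Let $d_k(U)\in[0,1]$ be the Frobenius distance from $U$ to the unitaries of Gaussian dimension at least $k$.

#### Hardness of Tolerant Testing

**Theorem 1.1.** *Fix $0<\delta<1/2$. Given a circuit for an $n$-mode unitary $U$, it is NP-hard under randomized reductions to decide which of the following holds, promised that one does:*

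1. *$d_{n^{1-\delta}}(U)\le\delta$;*
2. *$d_{n^{\delta}}(U)\ge1-\delta$.*

Thus, unless $\mathsf{NP}\subseteq\mathsf{BQP}$, there are no constants $0<\varepsilon_1<\varepsilon_2<1$ for which a polynomial-time tester separates $d_k\le\varepsilon_1$ from $d_k\ge\varepsilon_2$ for all $k$. The gap between the two dimensions is nearly as large as possible, since the Gaussian dimension is at most $2n$. The circuit is part of the input, so inverse and controlled queries do not help.

#### The Optimal Tolerance

With adjusted constants, the tester of [Iye25] separates $d_k\le\varepsilon/(2\sqrt k)$ from $d_k\ge\varepsilon$ (Proposition 3.2). Under an average-case assumption, the exponent of $k$ cannot be improved.

**Theorem 1.2.** *Fix $0<\delta<1/2$. Suppose that a polynomial-time quantum algorithm, given a sufficiently large $k$ and a circuit for $U$, distinguishes $d_k(U)\le k^{-1/2+\delta}$ from $d_k(U)\ge1-\delta$. Then a clique of size $\lceil m^{1/3}\rceil$ planted in $G(m,1/2)$ can be detected in quantum time $m^{O(\sqrt{\log\log m})}$.*

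The best known algorithms for this planted clique problem take time $m^{\Theta(\log m)}$. The hard instances in Theorem 1.2 have $k=\mathrm{polylog}(n)$, whereas those in Theorem 1.1 have $k$ nearly linear in $n$.

#### An Efficient Relaxed Tester

The Gaussian dimension of a noisy unitary is therefore hard to approximate. The *deficiency* $t=2n-k$, which governs the cost of learning, behaves differently.

**Theorem 1.3.** *There are an absolute constant $C$ and a function $t'=O(t\log^3(t+2))$ such that the following holds. Given $t$, $\varepsilon$ and queries to an $n$-mode unitary $U$, an algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ distinguishes $d_{2n-t}(U)\le\varepsilon$ from $d_{2n-t'}(U)\ge C\varepsilon$ with probability at least $2/3$. It makes no queries to $U^\dagger$.*

Some relaxation is necessary. By Theorem 1.1, one cannot take $t'=t+t^{1-\delta}$ for any constants $\delta>0$ and $C$, unless $\mathsf{NP}\subseteq\mathsf{BQP}$. The algorithm also yields a learner for noisy inputs, with Frobenius error $O(\varepsilon)$ and running time $\mathrm{poly}(n,2^{t'},1/\varepsilon)$ (Corollary 6.2).

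### 1.2 Technical Overview

Our hard unitaries apply a Gaussian evolution that depends on the contents $x$ of a small control register. Consider a subspace of Majorana operators. The correlation matrix measures how many of them are disturbed *on average* over $x$. The Frobenius distance measures, roughly, the *probability* that any of them is disturbed. These quantities can differ by a factor of $k$. Minimizing the first is an eigenvalue problem, while minimizing the second is combinatorial.

For Theorem 1.1, $x$ selects some rows of a matrix $A$, and the evolution disturbs the modes that are not orthogonal to those rows. A mode $z$ is rarely disturbed when $Az$ is sparse. This resembles robust subspace recovery [HM13], and Bhattiprolu, Guruswami, Lee and Ren [BGLR25] proved that the sparsest vector in a real subspace is hard to approximate. We need more than the statement of that result, because the Frobenius distance does not see exponentially small entries. We prove a quantitative version in which every vector of a NO instance has many entries of inverse-polynomial size. Repeating each mode polynomially many times then makes these entries visible and opens the gap between $n^\delta$ and $n^{1-\delta}$.

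For Theorem 1.2, the modes are sets, and a mode is disturbed when it meets a random set $x$. A close unitary corresponds to many sets with a small union. We obtain such set systems from the randomized graph product, as Manurangsi, Rubinstein and Schramm [MRS21] do for densest subgraph.

Theorem 1.3 uses filtering, an idea from robust statistics [DKK+16] that has a quantum relative in stabilizer bootstrapping [CGYZ25]. The algorithm estimates the correlation matrix and postselects on few of its predictions being violated. It then repeats with half as many violations allowed. In the last $O(\log t)$ rounds it also discards the least reliable directions. A similar relaxation of the size parameter appears in tolerant junta testing [BCE+18].

### 1.3 Open Questions

Our optimal exponent rests on an average-case assumption. Under a worst-case assumption we reach only an almost polynomial ratio of distances (Remark 4.6).

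**Question.** Is it NP-hard to approximate $d_k$ within $k^{1/2-\delta}$?

A gap also remains in the deficiency. Reaching $t'=O(t)$ would make our learner run in polynomial time for $t=O(\log n)$.

**Question.** Does Theorem 1.3 hold with $t'=O(t)$?

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. For a self-adjoint operator $N$, expressions such as $[N<\nu]$ denote spectral projectors.

### 2.1 Quantum Information

The $2^n\times2^n$ matrices form a Hilbert space with inner product $\langle X,Y\rangle=2^{-n}\operatorname{tr}(X^\dagger Y)$ and norm $\|X\|_2$. We identify $X$ with the vector obtained by applying it to half of a maximally entangled state. One query to $U$ prepares the unit vector $U$, its *Choi state*. As in [Iye25],
$$\operatorname{dist}_F(U,V)=\sqrt{1-|\langle V,U\rangle|}=\frac1{\sqrt2}\min_\phi\|U-e^{i\phi}V\|_2 .$$

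**Fact 2.1** (Shadow tomography [Aar18]). *The acceptance probabilities of $J$ known two-outcome measurements on an unknown $n$-qubit state can all be estimated to within $\varepsilon$, with probability $2/3$, from $\mathrm{poly}(n,\log J,1/\varepsilon)$ copies.*

### 2.2 Fermions

Let $\gamma_1,\dots,\gamma_{2n}$ be the Jordan–Wigner Majorana operators. For $v\in\mathbb R^{2n}$ put $\gamma(v)=\sum_iv_i\gamma_i$, so that $\gamma(v)^2=\|v\|^2$. For every $O\in\mathrm O(2n)$ there is a *Gaussian* unitary $G$ with $G\gamma(v)G^\dagger=\gamma(Ov)$, and a circuit for it can be found efficiently.

A *frame* $P$ is a linear isometry from a subspace of $\mathbb R^{2n}$ into $\mathbb R^{2n}$. Its *rank* is the dimension of its domain. A unitary $V$ *realizes* $P$ if $V\gamma(v)V^\dagger=\gamma(Pv)$ for all $v$ in the domain.

**Definition 2.2** ([Iye25]). *A unitary has Gaussian dimension at least $k$ if it realizes a frame of rank at least $k$.*

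The *correlation matrix* of a matrix $X$ is the real matrix $M(X)_{ij}=2^{-n}\operatorname{tr}(\gamma_iX\gamma_jX^\dagger)$. It satisfies $\|M(X)\|\le\|X\|_2^2$.

The next fact follows by expanding in Majorana monomials and applying the Cauchy–Binet formula.

**Fact 2.3.** *If $w_1,\dots,w_j$ and $w'_1,\dots,w'_j$ are two orthonormal families, then*
$$2^{-n}\operatorname{tr}\big(\gamma(w_1)\cdots\gamma(w_j)\gamma(w'_j)\cdots\gamma(w'_1)\big)=\det\big(\langle w_a,w'_b\rangle\big)_{a,b}.$$

## 3 The Structure of Approximate Gaussian Dimension

### 3.1 Frames and Correlation Matrices

For unit vectors $v,w$, the map $S_{w,v}:X\mapsto\gamma(w)X\gamma(v)$ is a self-adjoint involution, and
$$\Big\langle X,\frac{1-S_{w,v}}2X\Big\rangle=\frac{\|X\|_2^2-w^{\mathsf T}M(X)v}2=\frac14\|\gamma(w)X-X\gamma(v)\|_2^2.\tag{1}$$

Let $P$ be a frame and let $(v_a)$ be an orthonormal basis of its domain. The maps $S_a=S_{Pv_a,v_a}$ commute. Define
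$$N_P=\sum_a\frac{1-S_a}2,\qquad \Pi_P=[N_P=0]=\prod_a\frac{1+S_a}2 .$$
The operator $N_P$ counts violations of $P$, and by bilinearity it does not depend on the basis. An orthogonal splitting of the domain writes it as a sum of commuting operators of the same form. A unitary $V$ realizes $P$ exactly when $\Pi_PV=V$.

Gaussian circuits on the two halves of a Choi state turn the $S_a$ into Pauli operators. Hence the two-outcome measurement $[N_P<\nu]$ can be implemented in polynomial time.

Let $F_k(U)$ be the maximum of $\|\Pi_PU\|_2^2$ over frames of rank $k$. The next two statements are versions of the rounding arguments in [Iye25, MH25].

**Lemma 3.1.** *For every unitary $U$ and frame $P$, some unitary $V$ realizing $P$ has $\langle V,U\rangle\ge\|\Pi_PU\|_2^2$. Moreover,*
$$1-\sqrt{F_k(U)}\le d_k(U)^2\le1-F_k(U).$$

*Proof.* Let $G$ be a Gaussian unitary realizing $P$. The range of $\Pi_P$ is $G\mathcal A$, where $\mathcal A$ is the $*$-algebra of matrices commuting with every $\gamma(v_a)$. The matrix $A=G^\dagger\Pi_PU\in\mathcal A$ is an average of unitaries, so $\|A\|\le1$. Write $A=u|A|$ with $u\in\mathcal A$ unitary, and put $V=Gu$. Then
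$$\langle V,U\rangle=\langle V,\Pi_PU\rangle=2^{-n}\operatorname{tr}|A|\ge2^{-n}\operatorname{tr}|A|^2=\|\Pi_PU\|_2^2 .$$
This gives the upper bound on $d_k^2$. For the lower bound, every $V$ realizing $P$ satisfies $|\langle V,U\rangle|=|\langle V,\Pi_PU\rangle|\le\|\Pi_PU\|_2$. ∎

**Proposition 3.2.** *If $\sigma_k$ is the $k$-th largest singular value of $M(U)$, then*
$$\frac{1-\sigma_k}4\le d_k(U)^2\le\frac{k(1-\sigma_k)}2 .$$

*Proof.* For the upper bound, let $P$ map the top $k$ right singular vectors to the corresponding left ones, and use $1-\Pi_P\preceq N_P$. For the lower bound, the domain of any frame of rank $k$ contains a unit vector $v$ with $\|M(U)v\|\le\sigma_k$. Since $\Pi_P\preceq(1+S_{Pv,v})/2$, we get $F_k\le(1+\sigma_k)/2$. Finally, $1-\sqrt{F_k}\ge(1-F_k)/2$. ∎

Estimating $\sigma_k$ therefore separates $d_k\le\varepsilon/(2\sqrt k)$ from $d_k\ge\varepsilon$ in polynomial time.

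With unlimited computation one can do much better. The projector $\Pi_P$ is a Lipschitz function of the vectors $v_a$ and $Pv_a$, so Fact 2.1 applied to a net of frames estimates $F_k$. By Lemma 3.1, $\mathrm{poly}(n,1/\varepsilon)$ queries then separate $d_k\le\varepsilon/2$ from $d_k\ge\varepsilon$. The barriers in Theorems 1.1 and 1.2 thus concern running time, and have no counterpart for queries alone.

### 3.2 Comparing Two Frames

We will use the next bound with $y=0$ for hardness and with $y=3$ for the algorithm.

**Lemma 3.3.** *Let $P,P'$ be frames with the same domain, and let $W$ be a unitary realizing $P'$. For all $y\ge0$, with the convention $0^{N_P}=\Pi_P$,*
$$\langle W,y^{N_P}W\rangle\le\exp\Big(\frac{y^2-1}8\|P-P'\|_F^2\Big).$$

*Proof.* Put $w_a=Pv_a$, $w'_a=P'v_a$ and $B_{ab}=\langle w_a,w'_b\rangle$. Since $W\gamma(v_a)=\gamma(w'_a)W$, Fact 2.3 shows that $\langle W,\prod_{a\in I}S_aW\rangle$ is the principal minor of $B$ indexed by $I$. Expanding $y^{N_P}=\prod_a(\frac{1+y}2+\frac{1-y}2S_a)$ gives
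$$\langle W,y^{N_P}W\rangle=\det\Big(\frac{1+y}2+\frac{1-y}2B\Big).$$
Column $b$ of this matrix lists the inner products of $\frac{1+y}2w_b+\frac{1-y}2w'_b$ with the $w_a$. Its squared norm is therefore at most $1+\frac{y^2-1}4\|w_b-w'_b\|^2$. Hadamard's inequality completes the proof. ∎

### 3.3 Controlled Gaussian Evolutions

Consider $D$ modes with annihilation operators $f_1,\dots,f_D$. Identify $\mathbb R^{2D}$ with $\mathbb C^D$ so that $\gamma(v)=\sum_j(v_jf_j^\dagger+\bar v_jf_j)$.

Let $(H_x)$ be real symmetric $D\times D$ matrices with $0\preceq H_x\preceq1$, indexed by the bit strings of a fixed length. Let $T$ be a power of two. For $\theta\in\{0,1/T,\dots,1-1/T\}$, define
$$W_{x,\theta}=\exp\Big(i\theta\sum_{j,l}(H_x)_{jl}f_j^\dagger f_l\Big),\qquad U=\sum_{x,\theta}W_{x,\theta}\otimes|x,\theta\rangle\langle x,\theta| .\tag{2}$$
The Gaussian unitary $W_{x,\theta}$ realizes $v\mapsto e^{i\theta H_x}v$. The pair $(x,\theta)$ is stored in the occupation numbers of $c$ further modes, so $n=D+c$.

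If $x\mapsto H_x$ is computable in time $\mathrm{poly}(n)$, we can efficiently write down a circuit within $2^{-n}$ of $U$. Our reductions have enough slack to absorb this error.

**Lemma 3.4.** *Let $U$ be as in (2), and let $x$ be uniformly random.*

*(a) If a fixed complex subspace of dimension $L$ lies in $\ker H_x$ with probability at least $1-\xi$, then $d_{2L}(U)^2\le2\xi$.*

*(b) Suppose that every orthonormal family $v_1,\dots,v_\kappa\in\mathbb R^{2D}$ satisfies $\Pr_x[\sum_a\|H_xv_a\|^2<T^3]\le\xi$. Then*
$$d_{\kappa+4c}(U)^2\ge1-\sqrt{\xi+1/T+e^{-T/128}} .$$

*Proof.* (a) Obtain $V$ from $U$ by replacing $W_{x,\theta}$ with the identity for the exceptional $x$. Then $V$ commutes with $\gamma(v)$ for all $v$ in the subspace, and $\operatorname{Re}\langle V,U\rangle\ge1-2\xi$.

(b) Take any frame of rank $\kappa+4c$. Requiring that a vector and its image both vanish on the control modes imposes at most $4c$ linear conditions. So the frame has a restriction $P$ of rank $\kappa$ whose domain and range lie in $\mathbb R^{2D}$. Restricting a frame only enlarges its projector. Lemma 3.3 gives
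$$\|\Pi_PU\|_2^2=\mathbb E_{x,\theta}\|\Pi_PW_{x,\theta}\|_2^2\le\mathbb E_{x,\theta}\exp\Big(-\frac18\sum_a\|Pv_a-e^{i\theta H_x}v_a\|^2\Big).$$

Fix $x$ with $\sum_a\|H_xv_a\|^2\ge T^3$. For $\theta\ne\theta'$,
$$\sum_a\|(e^{i\theta H_x}-e^{i\theta'H_x})v_a\|^2\ge\frac{(\theta-\theta')^2}4\sum_a\|H_xv_a\|^2\ge\frac T4 .$$
By the triangle inequality, the sum in the exponent is less than $T/16$ for at most one $\theta$. Hence $F_{\kappa+4c}(U)\le\xi+1/T+e^{-T/128}$, and Lemma 3.1 applies. ∎

## 4 Hardness of Tolerant Testing

### 4.1 Sparse Vectors at Polynomial Precision

**Definition 4.1.** *A real matrix $A$ is $(s,\eta)$-spread if, for every $z$, at least $s$ entries of $Az$ have absolute value at least $\eta\|z\|_\infty$.*

We reduce from positive 1-in-3-SAT, which is NP-complete [Sch78]. An instance is a set of equations $w_i+w_j+w_l=1$ in unknowns $w\in\{0,1\}^m$. We may assume that $m$ is large.

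**Proposition 4.2.** *A randomized polynomial-time algorithm maps such an instance to an integer matrix $A$, an integer $s$, and a number $\eta\ge m^{-O(1)}$. The dimensions and entries of $A$ are bounded by $m^{O(1)}$. With probability $1-o(1)$:*

1. *if the instance is satisfiable, then $Az$ has at most $s$ nonzero entries for some $z\ne0$;*
2. *otherwise, $A$ is $(5s/4,\eta)$-spread.*

The plan of the proof is that of [BGLR25], which builds on [AK14]. We construct a real code whose tensor square contains no sparse matrix of rank two or more. The new point is that every step tolerates inverse-polynomial errors.

Set $b=m^4$, $B=b^{100}$ and $q=bB^{100}$. Split $[q]$ into $b$ *blocks* of equal size. Let $R$ be a $98b\times q$ matrix with independent uniform entries in $\{-B,\dots,B\}$.

Call a vector $u$ *normalized* if $\|u\|_\infty=1$. Two normalized vectors $u,v$ form an *echelon pair* if $|u_i|=1$ and $v_i=0$ for some $i$.

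**Lemma 4.3.** *With probability $1-o(1)$, the following hold.*

*(a) Every normalized $u$ with $\|Ru\|_\infty\le1/4$ has more than $0.9b$ nonzero entries.*

*(b) For every echelon pair with $\|Ru\|_\infty,\|Rv\|_\infty\le1/4$, the union of the two supports has size more than $1.8b$.*

*Proof.* A counterexample consists of $r\in\{1,2\}$ vectors supported on at most $0.9rb$ coordinates. Round their entries to multiples of $1/(8bB)$. This preserves the entries $0$ and $\pm1$, and it changes each entry of their images under $R$ by at most $1/8$. The number of rounded candidates is at most
$$q^{0.9rb}(17bB)^{0.9r^2b}\le B^{92rb}.$$

For a fixed normalized vector, the inner product with a row of $R$ lies in $[-1/2,1/2]$ with probability at most $1/B$. For an echelon pair, both inner products do so with probability at most $B^{-2}$, as one sees by exposing coordinate $i$ last. The union bound is thus $B^{92rb-98rb}=o(1)$. ∎

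Let $\mathcal Y$ be the set of $0/1$ vectors with exactly one $1$ in each block. Choose $y^*\in\mathcal Y$ uniformly, and set $g=Ry^*$. Let $\Phi\in\{0,1\}^{m\times q}$ have independent entries that equal $1$ with probability $p=m^{-6}$. The following is a variant of Micciancio's probabilistic form of Sauer's lemma [Mic01].

**Lemma 4.4.** *Fix $w\in\{0,1\}^m$. With probability $1-o(1)$, some $y\in\mathcal Y$ satisfies $Ry=g$ and $\Phi y=w$.*

*Proof.* We have $|\mathcal Y|=B^{100b}$, while $Ry$ takes at most $(2bB+1)^{98b}\le B^{99b}$ values. So with probability $1-o(1)$, the family $\mathcal F=\{y\in\mathcal Y:Ry=g\}$ has size at least $B^{b/2}$. View its members as sets.

Take a maximal set $Z$ that is contained in at least a $B^{-|Z|/4}$ fraction of $\mathcal F$, and let $\mathcal G=\{y\setminus Z:Z\subseteq y\in\mathcal F\}$. By maximality, any set $I$ is contained in at most a $B^{-|I|/4}$ fraction of $\mathcal G$. The members of $\mathcal G$ have size $b'=b-|Z|$. Since $q^{b'}\ge|\mathcal G|\ge B^{b/4}$, we have $b'\ge b/500$.

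The columns of $\Phi$ indexed by $Z$ all vanish except with probability $mbp=o(1)$. It remains to show that $X=|\{y\in\mathcal G:\Phi y=w\}|$ is positive.

Take $y,y'\in\mathcal G$ with $|y\cap y'|=j$. For a row $\Phi_i$, consider the ratio
$$\frac{\Pr[\Phi_iy=\Phi_iy'=w_i]}{\Pr[\Phi_iy=w_i]^2}.$$
It equals $(1-p)^{-j}$ if $w_i=0$. If $w_i=1$, it is at most $(1-p)^{-j}(1+j/(b'^2p))$, where the second term accounts for a $1$ inside $y\cap y'$. For large $m$, the product of these ratios over all rows is at most $2^j$. Therefore
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\mathbb E_{y,y'}2^{|y\cap y'|}=\mathbb E_y\sum_{I\subseteq y}\Pr_{y'}[I\subseteq y']\le(1+B^{-1/4})^b=1+o(1).$$
Chebyshev's inequality finishes the proof. ∎

Add a coordinate $0$. Let $K$ be the matrix of the following linear forms in $u\in\mathbb R^{q+1}$:

- for each block, the sum of $u$ over that block minus $u_0$;
- the entries of $R(u_1,\dots,u_q)^{\mathsf T}-u_0g$.

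Put $Q=10^3qB$ and $\tau=Q^{-7}$. Every row of $K$ has $\ell_1$ norm at most $Q$.

**Lemma 4.5.** *Assume the conclusions of Lemma 4.3.*

*(a) If $u$ is normalized and $\|Ku\|_\infty\le\tau$, then $|u_i|\ge\tau$ for at least $0.9b$ indices.*

*(b) If $u,v$ form an echelon pair and $\|Ku\|_\infty,\|Kv\|_\infty\le\tau$, then $\max(|u_i|,|v_i|)\ge\tau$ for at least $1.45b$ indices.*

*Proof.* First let $u$ be normalized with $\|Ku\|_\infty\le Q^{-4}$. There are two cases.

(i) If $|u_0|\ge Q^{-2}$, the block sums force every block to contain an entry of size at least $Q^{-3}$.

(ii) If $|u_0|<Q^{-2}$, set all entries of size less than $Q^{-2}$ to zero. This changes each entry of $Ku$ by at most $1/Q$. By Lemma 4.3(a), $u$ has at least $0.9b$ entries of size at least $Q^{-2}$.

This proves (a). For (b), if both $|u_0|$ and $|v_0|$ are below $Q^{-2}$, truncate both vectors in the same way and use Lemma 4.3(b).

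Otherwise, (i) shows that every block contributes at least one index. The vector $z=v_0u-u_0v$ has $z_0=0$, and the echelon property gives
$$\|z\|_\infty\ge\max(|v_0|,|u_0|-|v_0|)\ge Q^{-2}/2 .$$
Its normalization $\hat z$ satisfies $\|K\hat z\|_\infty\le Q^{-4}$. By (ii), $\hat z$ has at least $0.9b$ entries of size at least $Q^{-2}$.

Suppose that a block holds $j\ge1$ of these entries. The sum of $\hat z$ over the block has size at most $Q^{-4}$, so the block holds at least $\max(j,2)\ge1+j/2$ entries of size at least $Q^{-3}$. At each of them, $|u_i|+|v_i|\ge|z_i|\ge Q^{-5}/2\ge2\tau$. Summing over all blocks gives at least $b+0.45b$ indices. ∎

*Proof of Proposition 4.2.* Set $s=(b+1)^2$ and $\eta=Q^{-16}$. The unknown $z$ is a symmetric matrix $Y$ indexed by $\{0,\dots,q\}$. The rows of $A$ compute the $(q+1)^2$ entries of $Y$, together with $2s$ copies of each of the following *checks*:

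- every entry of $KY$;
- $Y_{aa}-Y_{0a}$, for every $a$;
- $\sum_{a=1}^q(\Phi_{ia}+\Phi_{ja}+\Phi_{la})Y_{0a}-Y_{00}$, for every equation $w_i+w_j+w_l=1$.

If $w$ satisfies the instance, take $y$ from Lemma 4.4 and let $Y=(1,y)(1,y)^{\mathsf T}$. All checks vanish, and $Y$ has $s$ nonzero entries.

Now suppose that the instance is unsatisfiable, and let $\|Y\|_\infty=1$. If some check has size at least $\eta$, its $2s$ copies suffice. So assume that none does. Choose $i,j$ with $|Y_{ij}|=1$, and put $Y'=Y-Y_{\cdot j}Y_{i\cdot}/Y_{ij}$.

*Case 1: $\|Y'\|_\infty\ge1/Q$.* Let $u=Y_{\cdot j}$, and let $v$ be the normalization of a column of $Y'$ that contains its largest entry. These form an echelon pair with $\|Ku\|_\infty,\|Kv\|_\infty\le2Q\eta\le\tau$. By Lemma 4.5(b), at least $1.45b$ rows of $Y$ contain an entry of size at least $\tau/(2Q)$.

Since $Y$ is symmetric and $2Q\eta/\tau\le\tau$, Lemma 4.5(a) applies to the normalization of each such row. Each row thus has at least $0.9b$ entries of size at least $\tau^2/(2Q)\ge\eta$. The total is at least $1.305b^2\ge5s/4$, as required.

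*Case 2: $\|Y'\|_\infty<1/Q$.* Then every $2\times2$ minor of $Y$ has size at most $4/Q$. In particular $|Y_{ii}Y_{jj}-1|\le4/Q$, so $|Y_{ii}|\ge0.9$. The minors $Y_{00}Y_{aa}-Y_{0a}^2$ and the second family of checks give
$$|Y_{0a}|\,|Y_{00}-Y_{0a}|\le5/Q\quad\text{for all }a.$$
Taking $a=i$ shows that $|Y_{00}|\ge1/2$. Hence each $Y_{0a}/Y_{00}$ is within $40/Q$ of some $\bar y_a\in\{0,1\}$.

By the third family of checks, $\Phi\bar y$ satisfies each equation up to an error of $2\eta+120q/Q<1$. Its entries are nonnegative integers. So it satisfies every equation exactly and is Boolean on every variable that occurs. This contradicts unsatisfiability. ∎

### 4.2 The Reduction

We amplify the gap by tensoring. If $A$ is $(s,\eta)$-spread and $A'$ is $(s',\eta')$-spread, then $A\otimes A'$ is $(ss',\eta\eta')$-spread. To see this, view its input as a matrix $Z$. At least $s$ rows of $AZ$ have an entry of size at least $\eta\|Z\|_\infty$, and we can apply $A'$ to each of them.

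*Proof of Theorem 1.1.* Let $\rho$ be a positive integer and $\Gamma=(5/4)^\rho$. Replace $A,s,\eta$ from Proposition 4.2 by $A^{\otimes\rho},s^\rho,\eta^\rho$. In the satisfiable case, some $z\ne0$ has at most $s$ nonzero entries in $Az$. In the unsatisfiable case, $A$ is $(\Gamma s,\eta)$-spread. Add zero rows so that the number of rows is a power of two $J\ge\Gamma s$, and call the rows $a_1,\dots,a_J\in\mathbb R^{D_0}$.

Put $r=\lceil J/(s\sqrt\Gamma)\rceil$ and $\alpha=\max_i\|a_i\|^2$. For $x\in[J]^r$, define
$$h_x=\frac1{r\alpha}\sum_{j=1}^ra_{x_j}a_{x_j}^{\mathsf T},\qquad H_x=h_x\otimes I_L,$$
and let $U$ be given by (2), with $T$ a constant.

To choose $L$, put $\beta=\eta^2/(r\alpha D_0^2)$ and fix an integer $\kappa=m^{\Theta(\rho)}$ with $\kappa\ge\max(5,D_0,c,T^3/\beta^2)$. None of these quantities depends on $L$. Set $L=\kappa^{\lceil2/\delta\rceil}$. Then $n=D_0L+c$ satisfies
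$$n^\delta\ge\kappa^2\ge\kappa+4c,\qquad n^{1-\delta}\le2L .$$

In the satisfiable case, $H_x$ annihilates $z\otimes\mathbb C^L$ except with probability $rs/J\le2/\sqrt\Gamma$. Lemma 3.4(a) gives $d_{n^{1-\delta}}(U)\le2\Gamma^{-1/4}$.

In the unsatisfiable case, take orthonormal $v_1,\dots,v_\kappa$. View each as a real $D_0\times2L$ matrix, and put $Z=\frac1\kappa\sum_av_av_a^{\mathsf T}$. By the Cauchy–Schwarz inequality,
$$\sum_a\|H_xv_a\|^2\ge\sum_a\langle v_a,H_xv_a\rangle^2\ge\kappa\,\big(\operatorname{tr}(h_xZ)\big)^2 .$$

The matrix $Z$ is positive semidefinite with trace one. Its top unit eigenvector $z$ therefore satisfies $Z\succeq zz^{\mathsf T}/D_0$ and $\|z\|_\infty\ge D_0^{-1/2}$. So at least $\Gamma s$ rows have $a_i^{\mathsf T}Za_i\ge\eta^2/D_0^2$. Except with probability $e^{-\sqrt\Gamma}$, the string $x$ selects one of these rows, and then $\operatorname{tr}(h_xZ)\ge\beta$. Lemma 3.4(b) gives
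$$d_{n^\delta}(U)^2\ge1-\sqrt{e^{-\sqrt\Gamma}+1/T+e^{-T/128}} .$$

For large enough constants $\rho$ and $T$, the two distances are at most $\delta/2$ and at least $1-\delta/2$, respectively. The reduction runs in time $m^{O(\rho/\delta)}$. ∎

**Remark 4.6.** Suppose that, for some $a>0$, positive 1-in-3-SAT has no quantum algorithm running in time $2^{m^a}$. Taking $\rho=\lceil m^{a/2}\rceil$ gives $\log n=\Theta(\rho\log m)$. The same proof then excludes polynomial-time algorithms even when case 1 of Theorem 1.1 is strengthened to $d_{n^{1-\delta}}(U)\le n^{-a'/\log\log n}$, where $a'>0$ depends on $a$ and $\delta$.

## 5 Optimality of the Correlation Matrix Test

Let $G$ be a graph on $m$ vertices, drawn from $G(m,1/2)$ with or without a planted clique of size $\lceil m^{1/3}\rceil$. Fix an integer $r>1/\delta$, and set
$$\lambda=\lceil\log_2m\rceil,\qquad s=\lambda^r,\qquad k=2\binom sr,\qquad\beta=(2\lambda)^{r-1}.$$
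Then $k=\Theta(\lambda^{r^2})$ and $s,\beta=O(k^{1/r})$. Let $\ell$ be the least positive integer with $2^{\ell^2-\ell}\ge2(rk)^2$, so that $\ell=O(\sqrt{\log\log m})$.

We use a randomized graph product as in [MRS21]. Let $J$ be the power of two in $[2sm^{4\ell},4sm^{4\ell})$, and sample $J$ independent uniform tuples from $[m]^{6\ell}$. Define a graph $G'$ on $[J]$ by joining two tuples when their entries together form a clique in $G$.

**Lemma 5.1.** *With probability $1-o(1)$:*

*(a) if a clique was planted, then $G'$ contains an $s$-clique;*

*(b) if not, then any $j\le k$ distinct $r$-cliques of $G'$ cover at least $j/\beta$ vertices.*

*Proof.* (a) Each tuple lies inside the planted clique independently with probability at least $m^{-4\ell}$. The expected number of such tuples is at least $2s$, and a Chernoff bound applies.

(b) The probability that some $u\le rk$ tuples contain fewer than $\ell u$ distinct entries is at most
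$$\sum_{u=1}^{rk}J^um^{\ell u}(\ell u/m)^{6\ell u}\le\sum_{u=1}^{rk}\big(4s(\ell u)^{6\ell}m^{-\ell}\big)^u=o(1).$$
If this does not happen, Hall's theorem lets us pick pairwise disjoint $\ell$-sets of entries, one from each of any $u\le rk$ tuples.

The probability that $G$ has $u\le rk$ disjoint $\ell$-sets of which $\lambda u$ pairs are completely joined is at most
$$\sum_{u=1}^{rk}m^{\ell u}u^{2\lambda u}2^{-\ell^2\lambda u}\le\sum_{u\ge1}2^{-\lambda u}=o(1).$$

So every subgraph of $G'$ on $u\le rk$ vertices has fewer than $\lambda u$ edges. Repeatedly removing a vertex of degree less than $2\lambda$ shows that such a subgraph has at most $\beta u$ cliques of size $r$. Apply this to the union of the $j$ cliques. ∎

*Proof of Theorem 1.2.* Use one mode for each $r$-subset of $[J]$. Let $T$ be a large constant and $\kappa=2\lfloor k/4\rfloor$. Let $\mu$ be the power of $1/2$ with $8\beta T^3\le\mu\kappa<16\beta T^3$.

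Using affine hashing over $\mathbb F_J$, a seed of $2\log_2J$ bits specifies a set $x\subseteq[J]$ that contains each element with probability $\mu$, pairwise independently. Call a mode *hit* if its $r$-set meets $x$ or is not a clique of $G'$. Let $H_x$ be the diagonal projector onto the hit modes, and define $U$ by (2). Then $c=O(\ell\lambda)=o(k)$, so $\kappa+4c\le k$.

Suppose that a clique was planted. The $k/2$ modes inside an $s$-clique of $G'$ are all missed except with probability $\mu s=O(k^{2/r-1})$. Lemma 3.4(a) gives
$$d_k(U)=O(k^{1/r-1/2})=o(k^{\delta-1/2}).$$

Suppose that no clique was planted, and take orthonormal $v_1,\dots,v_\kappa$. Give mode $j$ the weight $\omega_j=\sum_a|(v_a)_j|^2$. Then $\sum_a\|H_xv_a\|^2$ is the total weight of the hit modes. The weights lie in $[0,2]$ and sum to $\kappa$. Hence $\omega/2$ is a convex combination of indicator vectors of sets of $\kappa/2$ modes.

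Consider one such set. By Lemma 5.1(b) and Hall's theorem, we can assign each clique in it to one of its own vertices, using no vertex more than $\beta$ times. Assign the non-cliques, which are always hit, to distinct unused vertices. A mode is then hit whenever its assigned vertex lies in $x$.

Averaging these assignments gives weights $y_i\in[0,2\beta]$ on $[J]$, with sum $\kappa$, such that
$$\sum_a\|H_xv_a\|^2\ge\sum_{i\in x}y_i\quad\text{for every }x.$$
The right side has mean $\mu\kappa$ and variance at most $2\beta\mu\kappa$. By Chebyshev's inequality, it is less than $T^3$ with probability at most $8\beta/(\mu\kappa)\le T^{-3}$. For large $T$, Lemma 3.4(b) gives $d_k(U)\ge1-\delta/2$.

Finally, $n=\binom Jr+c=m^{O(\ell)}$. Building the circuit and running the tester takes time $m^{O(\sqrt{\log\log m})}$. ∎

## 6 A Relaxed Tolerant Tester

Set
$$\ell=\lceil\log_2(t+1)\rceil+1,\qquad t'=t\ell(\ell^2+1),\qquad C_0=\sqrt2\exp\Big(10+35\sum_{j\ge0}2^{j/2}e^{-2^j/8}\Big),$$
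and let $C=45C_0$. We have not tried to optimize this constant. We may assume that $t'<2n$ and $C\varepsilon\le1$, since otherwise no unitary needs to be rejected. Circuits and matrix decompositions are computed to exponentially small error, which we suppress.

> **Algorithm 1: Relaxed Tolerant Testing of Gaussian Dimension**
>
> **Input:** Queries to an $n$-mode unitary $U$, and parameters $t,\varepsilon$.
> **Promise:** $d_{2n-t}(U)\le\varepsilon$ or $d_{2n-t'}(U)\ge C\varepsilon$.
> **Output:** YES in the first case and NO in the second.
>
> 1. Set $\mathcal D=\mathbb R^{2n}$, $X=U$ and $\zeta=\varepsilon^2/(n\ell^2)$.
> 2. For $\nu=2^{\lceil\log_2(2n)\rceil},\dots,4,2,1$:
>    - (a) Prepare copies of $X/\|X\|_2$ by applying the earlier filters to Choi states of $U$. Return NO if fewer than a third survive.
>    - (b) Estimate $M(X)/\|X\|_2^2$ to operator norm error $\zeta$ by a real matrix $\hat M$ with $\|\hat M\|\le1$.
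>    - (c) Compute a singular value decomposition $\sum_a\sigma_aw_av_a^{\mathsf T}$ of the restriction of $\hat M$ to $\mathcal D$.
>    - (d) If $\nu<2t$, delete the $t(\ell^2+1)$ terms with the smallest $\sigma_a$.
>    - (e) Let $P$ be the frame $v_a\mapsto w_a$ on the remaining terms. Replace $\mathcal D$ by its domain, and add the filter $X\leftarrow[N_P<\nu]X$.
> 3. Estimate $1-\|\Pi_PU\|_2^2$ to within $\varepsilon^2$. Return YES if the estimate is at most $(4C_0^2+1)\varepsilon^2$, and NO otherwise.

At most $\ell$ rounds have $\nu<2t$, so the final frame has rank at least $2n-t'$.

**Lemma 6.1.** *Suppose that $d_{2n-t}(U)\le\varepsilon$ and that all estimates are accurate. Then $\|X\|_2^2\ge1/2$ in every round, and the final frame satisfies $\|U-\Pi_PU\|_2\le2C_0\varepsilon$.*

*Proof.* Choose a unitary $V$ with $\|U-V\|_2\le\sqrt2\varepsilon$ that realizes a frame $P^*$ whose domain $\mathcal D^*$ has codimension $t$. Define an error bound $\alpha$ that starts at $\sqrt2\varepsilon$ and is replaced in round $\nu$ by
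$$\alpha'=\alpha+\lambda+\frac{10\alpha}\ell\mathbf 1_{\nu<2t},\qquad\text{where }\lambda=35\alpha\sqrt\nu\,e^{-\nu/8}.$$
By the definition of $C_0$, we always have $\alpha\le C_0\varepsilon\le1/45$.

We show by induction that, at the start of round $\nu$,
$$\|X-V\|_2\le\alpha,\qquad\mathcal E:=\langle X,N_{P^*|\mathcal D\cap\mathcal D^*}X\rangle\le10\alpha^2\nu .\tag{3}$$
This holds initially because $N_{P^*}V=0$ and $\|N_{P^*}\|\le2n\le\nu$. The first inequality implies that $\|X\|_2^2\ge1/2$, and $\|X\|_2\le1$ always holds.

Let $\mathcal D'$ and $X'$ be the values at the end of the round. Write $N_P=N_1+N_2$, where $N_1$ comes from $\mathcal D'\cap\mathcal D^*$ and $N_2$ comes from its orthogonal complement in $\mathcal D'$. That complement has dimension at most $t$.

**The frames are close on their common domain.** Let $p(w,v)$ be the quantity in (1) for the unit vector $X/\|X\|_2$. Let $\Sigma=\sum_a\sigma_av_av_a^{\mathsf T}$, summed over all terms before the deletion. For every unit $v\in\mathcal D\cap\mathcal D^*$,
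$$1-v^{\mathsf T}\Sigma v\le1-\|\hat Mv\|^2\le2\big(1-(P^*v)^{\mathsf T}\hat Mv\big)\le4p(P^*v,v)+2\zeta .\tag{4}$$
For every unit $v\in\mathcal D'$,
$$p(Pv,v)\le\tfrac12\big(1-v^{\mathsf T}\Sigma v+\zeta\big).\tag{5}$$

Note that $\|\gamma(w)X\|_2=\|w\|\|X\|_2$ for every $w$. For unit $v\in\mathcal D'\cap\mathcal D^*$, the last expression in (1) and the triangle inequality therefore give
$$\|Pv-P^*v\|^2\le8p(Pv,v)+8p(P^*v,v)\le24p(P^*v,v)+16\zeta .$$
Let $\Delta$ be the Frobenius norm of $P-P^*$ on $\mathcal D'\cap\mathcal D^*$. Summing over a basis yields
$$\Delta^2\le48\mathcal E+32n\zeta\le500\alpha^2\nu\le\nu/4 .$$
Lemma 3.3 with $y=3$ now gives
$$\frac{\langle V,(3^{N_1}-1)V\rangle}{3^{\nu/2}-1}\le\frac{e^{\Delta^2}-1}{3^{\nu/2}-1}\le\frac{500\alpha^2\nu e^{\nu/4}}{0.42\,e^{\nu/2}}\le\lambda^2 .\tag{6}$$
In particular, $\|[N_1\ge\nu/2]V\|_2\le\lambda$.

**The remaining directions are rarely violated.** If $\nu\ge2t$, then $[N_2>\nu/2]=0$. Suppose instead that $\nu<2t$. By (4), the trace of $1-\Sigma$ over $\mathcal D\cap\mathcal D^*$ is at most $8\mathcal E+4n\zeta\le82\alpha^2\nu$.

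This subspace has codimension at most $t$ in $\mathcal D$. By Ky Fan's principle, the eigenvalues of $1-\Sigma$ on $\mathcal D$, apart from the largest $t$, sum to at most $82\alpha^2\nu$. Each eigenvalue that survives the deletion is thus at most $82\alpha^2\nu/(t\ell^2)$. By (5), $\langle X,N_2X\rangle\le42\alpha^2\nu/\ell^2$. Markov's inequality gives $\|[N_2>\nu/2]X\|_2\le10\alpha/\ell$.

**The invariants are preserved.** Write $[N_P\ge\nu]=\Lambda_1+\Lambda_2$, where $\Lambda_1=[N_P\ge\nu][N_1\ge\nu/2]$. Then $\Lambda_2\preceq[N_2>\nu/2]$, and
$$X'-V=(1-\Lambda_1)(X-V)-\Lambda_1V-\Lambda_2X .$$
Hence $E=X'-V$ satisfies $\|E\|_2\le\alpha'$.

Since $[N_1\ge\nu]X'=0$, we have $[N_1\ge\nu]E=-[N_1\ge\nu]V$. Also, $j\le\nu(3^j-1)/(3^{\nu/2}-1)$ for all $j\ge\nu$. Together with (6), these facts give
$$\langle E,N_1E\rangle\le\nu\|E\|_2^2+\langle V,N_1[N_1\ge\nu]V\rangle\le\nu\alpha'^2+\nu\lambda^2\le2\nu\alpha'^2 .$$

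Let $N^*=N_{P^*|\mathcal D'\cap\mathcal D^*}$. The last expression in (1) and the triangle inequality show that $N^*\preceq2N_1+\Delta^2/2$. Since $N^*V=0$,
$$\langle X',N^*X'\rangle=\langle E,N^*E\rangle\le4\nu\alpha'^2+\tfrac18\nu\alpha'^2\le10\alpha'^2\cdot\frac\nu2 .$$
This is (3) for the next round.

The last round has $\nu=1$, so the final $X$ lies in the range of $\Pi_P$. Thus $\|U-\Pi_PU\|_2\le\|U-X\|_2\le\sqrt2\varepsilon+C_0\varepsilon\le2C_0\varepsilon$. ∎

*Proof of Theorem 1.3.* Each entry of a correlation matrix is the expectation of a Pauli operator. By Hoeffding's inequality, $\mathrm{poly}(n,1/\varepsilon)$ samples per round make all estimates, including the survival rates, accurate with probability at least $0.9$. The condition $\|\hat M\|\le1$ is met by estimating to error $\zeta/2$ and dividing by $1+\zeta/2$. There are $O(\log n)$ rounds, so the running time is polynomial.

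If $d_{2n-t}(U)\le\varepsilon$, Lemma 6.1 shows that the algorithm returns YES. Conversely, if it returns YES, Lemma 3.1 gives $d_{2n-t'}(U)^2\le(4C_0^2+2)\varepsilon^2<C^2\varepsilon^2$. ∎

The final frame can take the place of the singular vectors in the learning algorithm of [Iye25].

**Corollary 6.2.** *Given $t$, $\varepsilon$ and queries to a unitary $U$ with $d_{2n-t}(U)\le\varepsilon$, one can find, with probability at least $2/3$ and in time $\mathrm{poly}(n,2^{t'},1/\varepsilon)$, a circuit of Gaussian dimension at least $2n-t'$ whose Frobenius distance from $U$ is $O(\varepsilon)$.*

*Proof.* If $C\varepsilon>1$, output the identity. If $t'\ge2n$, use the empty frame below. Otherwise run Algorithm 1 and restrict its final frame to rank $2n-t'$, which is even.

Choose Gaussian unitaries $G_A,G_B$ that map the first Majorana operators to the $\gamma(Pv_a)$ and the $\gamma(v_a)$, respectively. Then $\Pi_PU=G_A(I\otimes A)G_B^\dagger$, where $A$ acts on at most $t'/2$ modes. By Lemmas 3.1 and 6.1, $A$ is within $O(\varepsilon)$ of a unitary in $\|\cdot\|_2$.

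Postselect on $\Pi_P$, undo $G_A$ and $G_B$, and use pure state tomography to estimate $A/\|A\|_2$ to error $\varepsilon$, up to a phase. The polar factor $\tilde u$ of the estimate is the unitary nearest to it. So $G_A(I\otimes\tilde u)G_B^\dagger$ is within $O(\varepsilon)$ of $U$, and a circuit for it can be synthesized in the stated time. ∎

## References

[Aar18] S. Aaronson. Shadow tomography of quantum states. STOC 2018.

[AK14] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Transactions on Information Theory*, 2014.

[AMG25] S. Austin, M. E. S. Morales, and A. Gorshkov. Efficiently learning fermionic unitaries with few non-Gaussian gates. arXiv:2504.15356.

[BCE+18] E. Blais, C. Canonne, T. Eden, A. Levi, and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. SODA 2018.

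[BCWW26] J. Briët, D. Castro-Silva, M. Walter, and F. Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.

[BGLR25] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. FOCS 2025.

[BMEL25] L. Bittel, A. A. Mele, J. Eisert, and L. Leone. Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography. *PRX Quantum*, 2025.

[CGYZ25] S. Chen, W. Gong, Q. Ye, and Z. Zhang. Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. STOC 2025.

[CZ26] A. Christensen and A. Zhao. Learning fermionic linear optics with Heisenberg scaling and physical operations. arXiv:2602.05058.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.

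[HM13] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.

[IOP+26] V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, and A. Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113.

[Iye25] V. Iyer. Mildly-interacting fermionic unitaries are efficiently learnable. arXiv:2504.11318.

[MH25] A. A. Mele and Y. Herasymenko. Efficient learning of quantum states prepared with few fermionic non-Gaussian gates. *PRX Quantum*, 2025. arXiv:2402.18665.

[Mic01] D. Micciancio. The shortest vector in a lattice is hard to approximate to within some constant. *SIAM Journal on Computing*, 2001.

[MRS21] P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. ITCS 2021.

[ODMZ22] M. Oszmaniec, N. Dangniam, M. E. S. Morales, and Z. Zimborás. Fermion sampling: A robust quantum computational advantage scheme using fermionic linear optics and magic input states. *PRX Quantum*, 2022.

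[PRR06] M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *Journal of Computer and System Sciences*, 2006.

[Sch78] T. J. Schaefer. The complexity of satisfiability problems. STOC 1978.

[WL26] M. West and M. Larocca. Fermionic Gaussianity can be tested with mode-independent sample-complexity. arXiv:2610.02050.

[YPH+26] M. Yaghubi Rad, R. Puig, S. Hassanandani, L. Coffman, J. Eisert, C. Bravo-Prieto, and A. A. Mele. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270.
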